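# Exactly distribution-free statistics in nonlinear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the observations follow the model

$$Y_i=g(x_i,\theta)+e_i,\quad i=1,\dots,n,$$

where the errors are i.i.d. with an unknown density and $g$ is real-analytic in $\theta$. We prove that a statistic whose law does not depend on $\theta$ keeps this law when the vector of regression values ranges over the whole affine hull of the regression surface. If $g$ is meromorphic in $\theta$, the same holds for the expectation of every bounded statistic. In the exponential, logistic and Michaelis–Menten models with distinct design points, the hull is $\mathbb R^n$. The whole sample is then boundedly complete, and no nonconstant version of regression rank scores has a law free of $\theta$. As an application, we determine when unbiased tests with a nuisance nonlinear regression exist and find the best local power of exact tests in replicated designs. The same hull governs the root-$N$ rate when $N$ subjects have individual nuisance parameters.

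## 1. Introduction

We observe $Y=(Y_1,\dots,Y_n)'$, where

$$Y_i=g(x_i,\theta)+e_i,\quad i=1,\dots,n. \tag{1.1}$$

The points $x_i$ and the function $g$ are known. The parameter $\theta=(\theta_0,\dots,\theta_p)'$, in which $\theta_0$ is an additive intercept, is unknown, and so is the common density $f$ of the independent errors.

If $\theta$ is specified, the ranks of the residuals eliminate $f$ exactly; see Hájek and Šidák [11] and, for a recent account, Hallin, Werker and Zhou [12]. If $g$ is linear, the regression rank scores of Gutenbrunner and Jurečková [9] eliminate $\theta$ exactly, and the tests of Gutenbrunner et al. [10] rest on this invariance. Lei and Bickel [20] showed that in a linear model one can eliminate both $\theta$ and $f$ in finite samples.

For nonlinear $g$, Jurečková and Procházka [17] studied regression quantiles, and Mukherjee [22] and Jurečková [16] proposed regression rank scores. As [16] stresses, these scores are no longer invariant, and the resulting tests are justified only asymptotically. This leaves open whether a better construction could remove a nonlinear nuisance regression exactly.

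Normal theory gives some reason for hope. The exact confidence regions of Halperin [14] and Hartley [15] specify all nonlinear parameters under the hypothesis. However, the methods of Wijsman [24] and Linnik [21] yield similar tests for many curved hypotheses in exponential families. With standard normal errors they apply, for example, to the Michaelis–Menten model (Remark 3.3).

We show that with unknown $f$ the answer is negative. Under a mild nondegeneracy condition, which every real-analytic model satisfies, *a statistic can eliminate a nonlinear regression only by eliminating the smallest linear regression that contains it* (Theorem 3.1). This holds for every $n$ and for an arbitrarily small open parameter set. No invariance or smoothness of the statistic is assumed, and its law may depend on $f$. Theorem 3.2 gives a necessary and sufficient condition for the corresponding statement about randomized tests, and verifies it for meromorphic models. Section 4 draws the consequences for testing. One of them, Theorem 4.3, is a large-sample bound that also applies to approximate procedures.

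The proof uses the completeness of order statistics (Halmos [13], Fraser [8]) to reduce the problem to a functional equation whose shifts lie on the regression surface. Solving such equations by finite differences is classical when the shifts fill a linear space (Kagan, Linnik and Rao [18]). Charalambides [6] studied Cauchy's equation on submanifolds. Agranovsky and Quinto [1] studied a related uniqueness problem, for means over circles rather than over permutations. Here we show that bounded solutions have their spectrum in finitely many slabs. For a finite-valued solution, this forces an iterated difference to vanish exactly, which permits an induction on the dimension.

## 2. Regression-free statistics

Throughout, $\Theta\subset\mathbb R^{p+1}$ has a nonempty interior. Put $m(\theta)=(g(x_1,\theta),\dots,g(x_n,\theta))'$, fix $\theta^\circ\in\Theta$, and write

$$m^\circ=m(\theta^\circ),\qquad \mathcal M=m(\Theta),\qquad W=\operatorname{span}(\mathcal M-m^\circ),\qquad \mathcal A=m^\circ+W.$$

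Thus $\mathcal A$ is the affine hull of the regression surface $\mathcal M$. Because of the intercept, $(1,\dots,1)'\in W$. We write $P_{\mu,f}$ and $E_{\mu,f}$ when $Y=\mu+e$ and the errors have density $f$.

The class $\mathcal F$ of admitted densities will always satisfy the following condition.

**(F)** $\mathcal F$ is convex, and one of two cases occurs.

- Its linear span is dense in $L^1(\mathbb R)$. Then $\mathcal G$ denotes the group of $n\times n$ permutation matrices.
- It consists of symmetric densities, and its span is dense in the even functions of $L^1(\mathbb R)$. Then $\mathcal G$ denotes the group of signed permutation matrices.

Examples are the class of all densities, any contamination neighborhood of a fixed density, and the class of smooth symmetric densities used in [16]. By uniqueness of the Laplace transform, the finite mixtures of $N(0,\sigma^2)$ laws with $1\le\sigma\le1.01$ also qualify.

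On the regression function we impose one of two conditions.

**(G.1)** On some nonempty open $U\subset\Theta$, the map $m$ is differentiable, with Jacobian matrix $V(\theta)$. For each nonzero $c\in W$, we have $V(\theta)'c\ne0$ for almost all $\theta\in U$.

**(G.2)** Each $g(x_i,\cdot)$ agrees on $\Theta$ with a quotient of two entire functions on $\mathbb C^{p+1}$, whose denominator has no zero in $\Theta$.

For nonzero $c\in W$, the function $c'm(\theta)$ is nonconstant on $\Theta$. Hence (G.1) holds whenever $m$ is real-analytic on a connected open set containing $\Theta$. By the identity theorem it also follows from (G.2).

Condition (G.2) covers the models

$$\begin{gathered}\theta_0+\theta_1e^{-\theta_2x},\qquad \theta_0+\theta_1e^{-\theta_2x}+\theta_3e^{-\theta_4x},\\ \theta_0+\frac{\theta_1x}{\theta_2+x}\quad(x,\theta_2>0),\qquad \theta_0+\frac{\theta_1}{1+e^{\theta_2-\theta_3x}}.\end{gathered}\tag{2.1}$$

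In each of them,

$$W=\{w\in\mathbb R^n:\ w_i=w_j\text{ whenever }x_i=x_j\}.\tag{2.2}$$

Indeed, if $c\perp W$, then $\sum_ic_i\,\partial g(x_i,\theta)/\partial\theta_1=0$ on an open set. For distinct $x$ these derivatives are linearly independent. In the first two models they are distinct exponentials. In the third they have distinct poles in $\theta_2$, and in the fourth they have distinct poles in $e^{\theta_2}$ for fixed $\theta_3\neq0$. So $c$ sums to zero over each group of equal design points, which gives (2.2).

Let $\mathcal S\subset\mathbb R^n$. We call a statistic *regression-free on $\mathcal S$* if, for each $f\in\mathcal F$, its law under $P_{\mu,f}$ is the same for all $\mu\in\mathcal S$. Linear regression rank scores have this property on their regression space. The statistic is *distribution-free on $\mathcal S$* if the law does not depend on $f$ either. A test $\psi:\mathbb R^n\to[0,1]$ is *similar on $\mathcal S$*, of size $\tau$, if $E_{\mu,f}\psi=\tau$ for all $\mu\in\mathcal S$ and $f\in\mathcal F$.

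The following lemma is the classical argument of [8, 13].

**Lemma 2.1.** *A bounded measurable function $u$ satisfies $\int u\,f^{\otimes n}=0$ for all $f\in\mathcal F$ if and only if $\bar u(y)=\sum_{\gamma\in\mathcal G}u(\gamma y)$ vanishes almost everywhere.*

*Proof.* We have $\int\bar uf^{\otimes n}=|\mathcal G|\int uf^{\otimes n}$, which proves sufficiency. For necessity, consider the symmetric multilinear form

$$B(f_1,\dots,f_n)=\int\bar u(y)\prod_if_i(y_i)\,dy.$$

By convexity, $B(f,\dots,f)=0$ for $f=\sum_jt_jf_j$ with $t_j\ge0$ and $f_j\in\mathcal F$. The coefficient of $t_1\cdots t_n$ gives $B(f_1,\dots,f_n)=0$. By (F), this extends to all $f_j\in L^1(\mathbb R)$; in the symmetric case only their even parts matter. Hence $\bar u=0$. $\square$

In particular, the three notions just defined are unchanged if $\mathcal F$ is enlarged to all densities, or to all symmetric densities in the second case of (F). We may therefore assume that $\mathcal F$ contains the centered normal densities.

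For bounded $h$, put $h_\gamma(y)=h(m^\circ+\gamma y)$. By Lemma 2.1, the equality $E_{m^\circ+w,f}h=E_{m^\circ,f}h$ holds for all $f\in\mathcal F$ if and only if

$$\sum_{\gamma\in\mathcal G}h_\gamma(y+\gamma^{-1}w)-\sum_{\gamma\in\mathcal G}h_\gamma(y)=0\quad\text{for a.e. }y.\tag{2.3}$$

Likewise, $E_{m^\circ+w,f}h=\tau$ for all $f\in\mathcal F$ if and only if

$$\sum_{\gamma\in\mathcal G}\big[h_\gamma(y+\gamma^{-1}w)-\tau\big]=0\quad\text{for a.e. }y.\tag{2.4}$$

We have to extend these equations from $w\in\mathcal M-m^\circ$ to all $w\in W$.

## 3. Properties of regression-free statistics

The main step is the next lemma. Statements about elements of $L^\infty$ hold almost everywhere, and their Fourier transforms are tempered distributions.

**Lemma 3.1.** *Let $E$ and $W$ be Euclidean spaces and let $S\subset W$ be nonempty. For $j=1,\dots,J$, let $L_j:W\to E$ be linear and let $h_j\in L^\infty(E)$. Put*

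$$r_w(y)=\sum_{j=1}^Jh_j(y+L_jw),\qquad w\in W,$$

*and suppose that $r_w=0$ for all $w\in S$. Then $r_w=0$ for all $w\in W$, provided one of the following holds.*

(a) *All functions $r_w$, $w\in W$, take their values in one finite set, and $S$ carries a probability measure $\nu$ whose characteristic function $\hat\nu$ tends to zero at infinity in $W$.*

(b) *For each $\xi\in E$, every linear combination of the functions $w\mapsto\exp(\mathrm i\,\xi'L_jw)$ that vanishes on $S$ vanishes on $W$.*

*Proof.* We use induction on $\dim E$. If $\dim E=0$, then $r_w$ does not depend on $w$ and the claim is clear.

Let $\dim E>0$. After merging terms we may assume that the $L_j$ are distinct. If $J=1$, then $h_1=0$, so let $J\ge2$. Number the pairs $j<l$ by $k=1,\dots,K$. For the $k$-th pair choose a unit vector $w_k\in W$ such that

$$v_k=(L_j-L_l)w_k\ne0.$$

*Step 1: the spectrum lies in finitely many slabs.* We claim that there is $R>0$ such that the $J$ functions $\exp(\mathrm i\,\xi'L_jw)$ are linearly independent on $S$ whenever $|\xi'v_k|>R$ for all $k$.

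In case (a), choose $R$ with $|\hat\nu(\eta)|<1/J$ for $\|\eta\|>R$. The Gram matrix of our functions in $L^2(\nu)$ has unit diagonal and off-diagonal entries $\hat\nu((L_j-L_l)'\xi)$. Since $\|(L_j-L_l)'\xi\|\ge|\xi'v_k|>R$, it is strictly diagonally dominant and hence nonsingular. In case (b), every $R>0$ will do. The functions are then distinct characters of $W$, so they are independent on $W$, and by (b) on $S$.

For such a $\xi$, there are $w^1,\dots,w^J\in S$ for which the matrix $[\exp(\mathrm i\,\xi'L_jw^a)]_{a,j}$ is invertible. It has a smooth inverse in a neighborhood of $\xi$. The Fourier transforms of the equations $r_{w^a}=0$ are

$$\sum_j\exp(\mathrm i\,\xi'L_jw^a)\,\hat h_j=0,\qquad a=1,\dots,J.$$

Therefore every $\hat h_j$ vanishes in that neighborhood. Consequently, for **all** $w\in W$,

$$\operatorname{supp}\hat r_w\subset\bigcup_{k=1}^K\{\xi:|\xi'v_k|\le R\}.\tag{3.1}$$

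*Step 2: an iterated difference vanishes.* Fix a Schwartz function $\kappa$ on $\mathbb R$ with $\hat\kappa=1$ on $[-2,2]$. Define commuting operators on $L^\infty(E)$ by

$$P_ku(y)=\int u(y-tv_k)\,R\kappa(Rt)\,dt,\qquad \Delta_k(s)u(y)=u(y+sv_k)-u(y).$$

Their norms satisfy

$$\|P_k\|\le\|\kappa\|_1,\qquad\|\Delta_k(s)\|\le2,\qquad\|\Delta_k(s)P_k\|\le R|s|\,\|\kappa'\|_1.$$

The Fourier multiplier of $\prod_k(I-P_k)$ is $\prod_k(1-\hat\kappa(\xi'v_k/R))$. It vanishes on a neighborhood of the set in (3.1). Hence $\prod_k(I-P_k)r_w=0$, which can be written as

$$r_w=\sum_{k=1}^KP_k\prod_{l<k}(I-P_l)\,r_w.$$

It follows that

$$\|\Delta_1(s_1)\cdots\Delta_K(s_K)r_w\|_\infty\le CR\max_k|s_k|,\tag{3.2}$$

with $C$ independent of $R$, $w$ and $s=(s_1,\dots,s_K)$.

In case (b), we let $R\downarrow0$. In case (a), the function on the left of (3.2) takes its values in a finite set that does not depend on $s$. It is therefore zero for all sufficiently small $s$. For a positive integer $l$, the operator $\Delta_k(ls_k)$ is a sum of $l$ translates of $\Delta_k(s_k)$, so the restriction to small $s$ can be dropped. In both cases,

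$$\Delta_1(s_1)\cdots\Delta_k(s_k)\,r_w=0\quad\text{for all }s_1,\dots,s_k\in\mathbb R,\ w\in W\tag{3.3}$$

holds with $k=K$.

*Step 3: the differences can be removed one by one.* Suppose that (3.3) holds for some $k\ge1$. Fix $s_1,\dots,s_{k-1}$ and put $D=\Delta_1(s_1)\cdots\Delta_{k-1}(s_{k-1})$. Each $Dr_w$ is invariant under translations along $v_k$.

Choose a sequence $T\to\infty$ along which, for every $j$, the bounded averages

$$\frac1{2T}\int_{-T}^TDh_j(\cdot+tv_k)\,dt$$

converge weak-$*$ to some $\tilde h_j\in L^\infty(E)$. The limits are invariant along $v_k$. Averaging leaves $Dr_w$ unchanged, and translations are weak-$*$ continuous. Thus

$$Dr_w(y)=\sum_j\tilde h_j(y+L_jw),\qquad w\in W.$$

All these functions can be regarded as functions on $v_k^\perp$, with each $L_j$ replaced by its projection onto that space. The sum vanishes for $w\in S$. Condition (a) is inherited, because the functions $Dr_w$ take their values in one finite set. Condition (b) is inherited, because the projection does not change $\xi'L_jw$ for $\xi\in v_k^\perp$.

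By the induction hypothesis, $Dr_w=0$ for all $w\in W$. This is (3.3) with $k-1$ in place of $k$. Descending to $k=0$ gives $r_w=0$. $\square$

The next two lemmas verify (a) and (b) for the regression surface. For smooth surfaces of finite type, the first is a standard fact about oscillatory integrals (Stein [23], Chapter VIII).

**Lemma 3.2.** *Under (G.1), the set $\mathcal M-m^\circ$ carries a probability measure whose characteristic function tends to zero at infinity in $W$.*

*Proof.* Let $q$ be a continuous probability density with compact support in $U$. Let $\nu$ be its image under $\theta\mapsto m(\theta)-m^\circ$. It suffices to show that $\hat\nu(t_kc_k)\to0$ when $t_k\to\infty$ and the unit vectors $c_k\in W$ converge to some $c$.

Let $s$ be uniformly distributed on $[-a,a]^{p+1}$. Substitute $\theta+s/t_k$ for $\theta$ in the integral defining $\hat\nu$, use the $L^1$-continuity of translates of $q$, and average over $s$. This gives

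$$|\hat\nu(t_kc_k)|\le\int q(\theta)\,\Big|E\exp\big\{\mathrm i\,t_kc_k'[m(\theta+s/t_k)-m(\theta)]\big\}\Big|\,d\theta+o(1).$$

By dominated convergence, the right side tends to $\int q(\theta)\,|E\exp\{\mathrm i\,c'V(\theta)s\}|\,d\theta$. This integral tends to zero as $a\to\infty$, because $V(\theta)'c\neq0$ almost everywhere. $\square$

We shall use Borel's theorem ([4]; see Lang [19], Chapter VII): *if $u_1,\dots,u_J$ are entire functions on $\mathbb C$ whose pairwise differences are nonconstant, then $e^{u_1},\dots,e^{u_J}$ are linearly independent.*

**Lemma 3.3.** *Under (G.2), the functions $w\mapsto\exp(\mathrm i\,\eta_j'w)$ with distinct $\eta_1,\dots,\eta_J\in W$ are linearly independent on $\mathcal M-m^\circ$.*

*Proof.* Put $u_j(\theta)=\mathrm i\,\eta_j'(m(\theta)-m^\circ)$. The pairwise differences are nonconstant on $\Theta$, and hence on every ball in $\Theta$. Choose an interior point at which all their gradients are nonzero, and a real direction orthogonal to none of these gradients. Along the corresponding line, the $u_j$ become meromorphic functions of $t\in\mathbb C$. They are regular at $0$ and have nonconstant differences.

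Suppose that the $e^{u_j}$ are linearly dependent for real $t$ near $0$. Take a shortest relation and divide it by one of its terms. We obtain

$$\sum_{j=1}^dc_je^{v_j}=1,\qquad c_j\ne0.$$

Here $e^{v_1},\dots,e^{v_d}$ are linearly independent, and $0,v_1,\dots,v_d$ have pairwise nonconstant differences. By continuation, the relation holds off a discrete subset of $\mathbb C$.

Write $(e^{v_j})^{(l)}=q_{lj}e^{v_j}$, where $q_{lj}$ is meromorphic on $\mathbb C$. The Wronskian of linearly independent analytic functions is not identically zero, so $\det[q_{lj}]_{0\le l<d,\,1\le j\le d}\not\equiv0$. Differentiating the relation $d-1$ times and applying Cramer's rule, we find that each $e^{v_j}$ is meromorphic on $\mathbb C$. A pole of $v_j$ would be an essential singularity of $e^{v_j}$. So all $v_j$ are entire, contrary to Borel's theorem. $\square$

**Theorem 3.1.** *Assume (F) and (G.1), and let $h$ be a measurable function with finitely many values. If, for each $f\in\mathcal F$, the expectation $E_{\mu,f}h$ is constant in $\mu\in\mathcal M$, then it is constant in $\mu\in\mathcal A$.*

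*In particular, every statistic that is regression-free, or distribution-free, on $\mathcal M$ has the same property on $\mathcal A$.*

*Proof.* The left side of (2.3) has the form considered in Lemma 3.1, with the maps $\gamma^{-1}|_W$ and the zero map. Its values lie in a finite set independent of $w$. By Lemmas 3.1(a) and 3.2, it vanishes for all $w\in W$. For a statistic $T$ with any measurable range, apply this to the indicators $h=I[T\in B]$. $\square$

**Theorem 3.2.** *Assume (F).*

(i) *Under (G.2), the first assertion of Theorem 3.1 holds for every bounded measurable $h$.*

(ii) *For an arbitrary $g$, all tests similar on $\mathcal M$ are similar on $\mathcal A$ if and only if the following holds: for each $\xi\in\mathbb R^n$, every sum*

$$q(w)=\sum_{\gamma\in\mathcal G}c_\gamma\exp(\mathrm i\,w'\gamma\xi),\qquad c_\gamma\in\mathbb C,\tag{3.4}$$

*that vanishes on $\mathcal M-m^\circ$ vanishes on $W$.*

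*Proof.* Part (i) follows from (2.3) and Lemmas 3.1(b) and 3.3. Sufficiency in (ii) follows from (2.4) and Lemma 3.1(b).

For necessity, let $q$ vanish on $\mathcal M-m^\circ$ but not at $w_1\in W$. The law of $e$ is $\mathcal G$-invariant, so

$$E_{\mu,f}\,q(Y-m^\circ)=q(\mu-m^\circ)\,E\exp(\mathrm i\,\xi'e).$$

Take a small $\lambda\in\mathbb C$ with $\operatorname{Re}(\lambda q(w_1))\ne0$. The test $\frac12+\operatorname{Re}(\lambda q(y-m^\circ))$ is similar on $\mathcal M$. Its expectation at $m^\circ+w_1$ under normal errors differs from $\frac12$. $\square$

**Corollary 3.1.** *Let $W=\mathbb R^n$, as is the case in the models (2.1) with distinct design points. Under (F) and (G.1), every vector-valued regression-free statistic in model (1.1) is almost everywhere constant. Under (F) and (G.2), the observation $Y$ is boundedly complete, so every similar test is almost everywhere constant.*

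*Proof.* Let $h$ be either $I[T\in B]$ for a regression-free $T$, or a bounded unbiased estimator of zero. By the respective theorem, the convolution of $h$ with the $N(0,\sigma^2I)$ density is constant on $\mathbb R^n$ for each $\sigma>0$. Letting $\sigma\downarrow0$ shows that $h$ is constant. $\square$

The loss of invariance noted in [16] therefore cannot be repaired by another definition of the scores. We now show that the assumptions cannot simply be dropped.

**Remark 3.1.** Infinite differentiability does not replace (G.1). Let $a(t)=e^{-1/t}$ for $t>0$ and $a(t)=0$ otherwise, and put

$$m(\theta)=(\theta_0+a(\theta_1),\ \theta_0,\ \theta_0+a(-\theta_1),\ \theta_0)'.$$

The sign of $(Y_1-Y_2)(Y_3-Y_4)$ is uniform on $\{-1,1\}$ throughout the model, because one of the two independent factors is always symmetric. It is not uniform at $(1,0,1,0)'\in\mathcal A$ under normal errors.

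**Remark 3.2.** For randomized tests, real analyticity does not replace (G.2). For $|\theta_1|<\pi/4$, put

$$m(\theta)=(\theta_0+\theta_1,\ \theta_0-\theta_1,\ \theta_0+b(\theta_1))',\qquad b(t)=\arccos\Big(-\frac{\cos2t}{2\cos t}\Big).$$

Since $b$ is even and nonconstant, $W=\mathbb R^3$. The function

$$q(y)=\cos(y_1-y_2)+\cos(y_2-y_3)+\cos(y_3-y_1)$$

vanishes on $\mathcal M$, and $E_{\mu,f}q=|\hat f(1)|^2q(\mu)$. So $\frac12+q/6$ is a nonconstant similar test. Yet by Corollary 3.1 this model has no nonconstant distribution-free statistic.

**Remark 3.3.** It is essential that $f$ is unknown. In the Michaelis–Menten model with $n\ge4$, some nonzero polynomial $P$ vanishes on $\mathcal M$. Following Wijsman [24], take a smooth $k\neq0$ with compact support. Integration by parts shows that $e^{\|y\|^2/2}P(-\nabla)k(y)$ is a nonzero bounded unbiased estimator of zero under standard normal errors.

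## 4. Application: Exact tests with a nuisance nonlinear regression

We turn to the testing problem of [16], with a scalar parameter of interest. In the model

$$Y_i=g(x_i,\theta)+\beta z_i+e_i,\quad i=1,\dots,n,\tag{4.1}$$

we test $\mathbf H_0:\beta=0$ against $\beta>0$ at level $\tau\in(0,1)$, with $\theta$ and $f$ unspecified. Let $\Pi$ be the orthogonal projection onto $W$, and put $u=z-\Pi z$.

**Theorem 4.1.** *Assume (F) and (G.2). If $z\in W$, every similar test and every unbiased test of $\mathbf H_0$ has power identically $\tau$. If $z\notin W$, there is a similar unbiased test whose power exceeds $\tau$ for all $\beta>0$, all $\theta$ and all positive $f$.*

*Under (G.1) in place of (G.2), the same holds within the class of finite-valued tests.*

*Proof.* An unbiased test is similar, since $E_{\mu,f}\psi$ is continuous in $\mu$. If $z\in W$, then $m(\theta)+\beta z\in\mathcal A$, and Theorems 3.1 and 3.2 apply.

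If $z\notin W$, we use a cyclic shift, in the spirit of [20]. Put $\xi_i=\sum_{j<i}u_j$ and $\eta_i=\sum_{j\le i}u_j$. Since $\sum_ju_j=0$, the vector $\eta$ is a cyclic shift of $\xi$. Hence $\xi'e$ and $\eta'e$ have the same law. Moreover, $\eta-\xi=u\perp W$ and $u'z=\|u\|^2>0$. Define

$$h_*(y)=I[\eta'(y-m^\circ)>0]-I[\xi'(y-m^\circ)>0].$$

For $\beta\ge0$ we obtain

$$Eh_*(Y)=P\big(-\beta\|u\|^2<\xi'(Y-m^\circ)\le0\big).\tag{4.2}$$

The test $\tau+\min(\tau,1-\tau)h_*$ has the required properties. $\square$

**Remark 4.1.** Conservative tests, such as those that maximize a rank $p$-value over $\theta$ (see Berger and Boos [2]), are not excluded, and neither are the asymptotic tests of [16]. The theorem says that, for $z\in W$, a level-$\tau$ test with power above $\tau$ at one alternative has power below $\tau$ at another.

Confidence sets are restricted in the same way. Let $z\in W$ and assume (G.1). By Theorem 3.1 applied to $\mathcal M+bz$, a confidence set for $\beta$ with coverage exactly $1-\tau$ covers every false value $b$ with the same probability $1-\tau$.

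The result carries over to random designs. Let $X_1,\dots,X_n$ be i.i.d., independent of the errors, with an unspecified density on a connected open set $\mathcal X\subset\mathbb R^q$.

**Corollary 4.1.** *Assume (F), and (G.2) for every design. Suppose that the functions $g(\cdot,\theta)$ are real-analytic on $\mathcal X$ and span an infinite-dimensional space, as they do in (2.1). If a test has rejection probability $\tau$ for all $\theta$, all $f\in\mathcal F$ and all design densities, then it has rejection probability $\tau$ for i.i.d. pairs $(X_i,Y_i)$ from every density on $\mathcal X\times\mathbb R$.*

*Proof.* We may symmetrize the test $\psi$ over the $n$ pairs. For fixed $\theta$ and $f$, its conditional expectation given the design $x$ is then symmetric in $x$. By the argument of Lemma 2.1, it equals $\tau$ for almost all $x$. Using countable dense sets of $\theta$ and $f$, and continuity, we find that $\psi(x,\cdot)$ is similar for almost all $x$.

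For suitable $\theta^1,\dots,\theta^n$, the determinant $\det[g(x_i,\theta^j)-g(x_i,\theta^\circ)]$ is a nonzero analytic function on $\mathcal X^n$. Hence $W=\mathbb R^n$ for almost all $x$. By Corollary 3.1, $\psi=\tau$ almost everywhere. $\square$

Thus no exactly distribution-free specification test of these models can detect a wrong regression function, heteroscedasticity, or any other dependence of the errors on the regressors.

Replication makes exact tests possible, and their best local power can be identified.

**Theorem 4.2.** *For each $n$, assume (F), (G.2) and (2.2). Suppose that the number of distinct design points is $o(n)$, that the $z_i$ are uniformly bounded, and that $n^{-1}\|z-\Pi z\|^2\to D_W>0$. Let $f\in\mathcal F$ have finite Fisher information $\mathcal I(f)$. Then, at $\beta=bn^{-1/2}$ with $b>0$, the upper limit of the power of any sequence of similar tests of size $\tau$ is at most*

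$$\Phi\Big(\Phi^{-1}(\tau)+b\sqrt{\mathcal I(f)D_W}\Big).\tag{4.3}$$

*This bound is attained by a test based on the ranks within the groups of equal design points.*

*Proof.* By Theorem 3.2, a similar test also has size $\tau$ at $m(\theta)+\beta\Pi z$. The alternative differs from this vector by $\beta u$. The Neyman–Pearson lemma and local asymptotic normality of the location family ([11], Chapter VI) give (4.3).

For attainment we use stratified ranks, as in van Elteren [7]. Put $\ell=-f'/f$ and $T_n=n^{-1/2}\sum_iu_i\ell(e_i)$. Let $S_n$ be the conditional expectation of $T_n$ given the within-group ranks, under $\mathbf H_0$ and $f$. Under $\mathbf H_0$, these ranks are the same for $Y$ as for $e$.

The $u_i$ sum to zero in each group. Hence a group of size $k\ge2$ contributes $n^{-1}\varepsilon_k\sum u_i^2$ to $E(T_n-S_n)^2$, where the sum runs over the group and

$$\varepsilon_k=\mathcal I(f)-\frac1{k-1}\sum_{j=1}^k\big[E\ell(e_{j:k})\big]^2.$$

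Here $e_{j:k}$ is the $j$-th of $k$ ordered errors. We have $0\le\varepsilon_k\le\mathcal I(f)$ and $\varepsilon_k\to0$ ([11], Section V.1.4). Groups of bounded size contain $o(n)$ observations in total, so $E(T_n-S_n)^2\to0$. The randomized test based on the permutation law of $S_n$ is similar, and by Le Cam's third lemma its power tends to (4.3). $\square$

In the noncentrality parameter of [16], the role of $D_W$ is played by $D=\lim n^{-1}\|z-\hat z\|^2$. There $\hat z$ is the projection of $z$ onto the columns of $V(\theta)$, which lie in $W$. The factor $D_W/D\le1$ is therefore the unavoidable cost of an exact size. In the two-sample problem, it equals one if the samples occur in the same proportion at every design point. If they share no design point, then $z\in W$ and exact tests have only trivial power.

Our last result does not involve exact sizes. Suppose that $N$ independent subjects each follow (4.1), with the same $n$, design and $\beta$. As is natural in pharmacokinetics, each subject has an individual pair $(\theta,f)$, drawn from an unknown law $Q$. We require, as in [16], that each $f$ be symmetric, positive and bounded, with a bounded derivative.

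Let $p_{\beta,Q}$ be the density of one subject's observations. Let $Q_0$ be the point mass at $(\theta^\circ,\phi)$, where $\phi$ is the standard normal density. The link between completeness and zero information, which we use below, is familiar from panel data models (Chamberlain [5], Bonhomme [3]).

**Theorem 4.3.** *Under (G.2), $z\in W$ if and only if there are positive $\beta_N\to0$ with $N^{1/2}\beta_N\to\infty$, and laws $Q_N,Q_N'$ tending to $Q_0$ in total variation, such that*

$$\big\|p_{\beta_N,Q_N}^{\otimes N}-p_{0,Q_N'}^{\otimes N}\big\|_1\to0.\tag{4.4}$$

*In that case no estimator of $\beta$ is $\sqrt N$-consistent uniformly in a neighborhood of $(0,Q_0)$.*

*Proof.* Let $z\notin W$. By (4.2), the bounded function $h_*$ has mean zero under $p_{0,Q_N'}$. Under $p_{\beta_N,Q_N}$ its mean is at least $c\beta_N$ for some $c>0$ and all large $N$. By Chebyshev's inequality its sample mean separates the two laws, so (4.4) fails.

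Now let $z\in W$, and fix $\delta>0$. Let $\omega$ be the $N(0,\frac12)$ density, and put $\Omega=\omega^{\otimes n}$ and $a(y)=-z'\nabla\Omega(y-m^\circ)$.

Suppose that a bounded $h$ has mean zero on $\mathcal M$ for all symmetric $f$. By Theorem 3.2, $E_{m^\circ+\beta z,\omega}h=0$ for all $\beta$, and hence $\int ha=0$. The Hahn–Banach theorem therefore gives a finite sum

$$a=\sum_jc_j\,f_j^{\otimes n}(\cdot-m(\theta^j))+\rho,$$

with symmetric densities $f_j$ and with $\|\rho\|_1$ as small as we wish. Since $\int a=0$, we have $|\sum_jc_j|\le\|\rho\|_1$. After changing one coefficient, we may assume that $\sum_jc_j=0$ and $(2n)^n\|\rho\|_1\le\delta/2$.

For a finite signed measure $\Lambda$, write $p_\Lambda=p_{0,\Lambda}$ and $\dot p_\Lambda=-z'\nabla p_\Lambda$. Let $\Lambda$ put mass $c_j$ at $(\theta^j,f_j*\omega)$. Convolution with $\Omega$ yields

$$\dot p_{Q_0}=p_\Lambda+\rho*\Omega.\tag{4.5}$$

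We next dominate the remainder by a mixture from the model. For $t\in\mathbb R^n$, put

$$f_t=\frac1{2n}\sum_{i=1}^n\big[\omega(\cdot-t_i)+\omega(\cdot+t_i)\big],$$

so that $\Omega(y-t)\le(2n)^nf_t^{\otimes n}(y)$. Let $\Gamma$ be the image of the measure $(2n)^n|\rho(m^\circ+t)|\,dt$ under $t\mapsto(\theta^\circ,f_t)$. Its mass is at most $\delta/2$, and $|\rho*\Omega|\le p_\Gamma$.

Choose $\lambda>0$ such that $\Xi=\Gamma+\lambda|\Lambda|$ has mass at most $\delta$, and put $\tilde Q=Q_0+\Xi$. For $|\beta|\le\lambda$, the measure $\tilde Q+\beta\Lambda$ is at least $Q_0$ and has the same mass as $\tilde Q$. All error densities used are symmetric mixtures of translates of $\omega$, so they are admissible.

Since $p_\Xi$ is a mixture of translates of $\Omega$, the Cauchy–Schwarz inequality gives

$$\int\dot p_\Xi^{\,2}/p_\Xi\le2\|z\|^2\delta.$$

For the same reason $\int\dot p_{\tilde Q}^{\,2}/p_{\tilde Q}<\infty$. Also $|p_\Lambda|\le p_{\tilde Q}/\lambda$. Hence both square roots below are $L^2$-differentiable at $\beta=0$, and (4.5) gives

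$$\begin{aligned}\lim_{\beta\to0}\beta^{-2}\Big\|\sqrt{p_{\beta,\tilde Q}}-\sqrt{p_{0,\tilde Q+\beta\Lambda}}\Big\|_2^2&=\frac14\int\frac{(\rho*\Omega+\dot p_\Xi)^2}{p_{\tilde Q}}\\&\le\frac12\int p_\Gamma+\frac12\int\frac{\dot p_\Xi^{\,2}}{p_\Xi}<(1+\|z\|^2)\delta.\end{aligned}$$

Normalize $\tilde Q$ and $\tilde Q+\beta\Lambda$ by their common mass. We obtain two laws, each giving mass at least $1/(1+\delta)$ to $(\theta^\circ,\phi)$. The corresponding squared Hellinger distance is at most $(1+\|z\|^2)\delta\beta^2$ for $0<\beta\le\beta(\delta)$, where we may take $\beta(\delta)\le\delta$.

Finally, let $\delta_N\to0$ so slowly that $\beta_N=\delta_N^{-1/4}N^{-1/2}\le\beta(\delta_N)$ for large $N$. The squared Hellinger distance of the $N$-fold products is at most $(1+\|z\|^2)\delta_N^{1/2}\to0$. This proves (4.4). The assertion on estimators follows because $N^{1/2}\beta_N\to\infty$. $\square$

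In the models (2.1) with distinct sampling times, every $z$ lies in $W$. A vanishing proportion of atypical subjects, all of whom obey the model, then suffices to rule out the rate $N^{-1/2}$, however large the fixed number $n$ of observations per subject.
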